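\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Aa}{\mathbb{A}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\Ia}{\mathbb{I}}
\newcommand{\Ma}{\mathbb{M}}
\newcommand{\Fa}{\mathbb{F}}
\newcommand{\Co}{\mathcal{C}}
\newcommand\norm[1]{\| #1\|}
\newcommand\inner[1]{\langle #1\rangle}

\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Sharp Growth Conditions for Controllability]
{Sharp Growth Conditions for the Approximate Controllability of Impulsive Semilinear Evolution Equations with Memory and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study well-posed impulsive semilinear equations with memory and delay, governed by a positive self-adjoint operator with compact resolvent and a bounded control operator. Guevara and Leiva showed that they inherit approximate controllability from their linear part when the memory kernel is bounded and the nonlinearity is bounded in terms of the delayed state. We allow both terms to grow with the norm of the undelayed state. We find an integral condition on the two growth rates which is necessary and sufficient for all such equations to inherit approximate controllability. It admits a nonlinearity $O(\log\norm z)$ together with a kernel $o(\log^2\norm z)$. If the linear part is null controllable in time $\delta$ at cost $e^{C/\delta}$, and the perturbations are continuous and of lower order, a second condition admits $O(\norm z^\theta)$, for any $\theta<1$, together with $o(\log^3\norm z)$. The second condition is sharp for the heat equation on a disc in short time.
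\end{abstract}

\maketitle

\section{Introduction}

Every model of a controlled process leaves something out, such as sudden jumps, late responses or the accumulated effect of the past. It is therefore useful to know how large these effects can be before controllability is lost. Guevara and Leiva \cite{GL} conjectured that impulses, delays and suitable memories do not destroy controllability. They proved this for perturbations that stay bounded however large the present state becomes. In this paper we determine how much growth can be allowed.

Let $\Z$ and $\U$ be real Hilbert spaces, and consider
\begin{equation}\label{eq:class}
\left\{
\begin{array}{ll}
z'=-\Aa z+\Ba u+\displaystyle\int_0^t\Ma(t,s,z_s)\,ds+\Fa(t,z_t,u(t)), & 0<t\le\tau,\\
z(s)=\Phi(s), & -r\le s\le0,\\
z(t_k^+)=z(t_k^-)+\Ia_k(t_k,z(t_k),u(t_k)), & k=1,\dots,m.
\end{array}\right.
\end{equation}
Here $r>0$, $0<t_1<\dots<t_m<\tau$, $u\in L^2(0,\tau;\U)$, and $\Ba:\U\to\Z$ is linear and bounded. As in \cite{GL},
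$$
\Aa z=\sum_{j\ge1}\lambda_j\sum_{k=1}^{\gamma_j}\inner{z,\phi_{j,k}}\phi_{j,k},
\qquad 0<\lambda_1<\lambda_2<\cdots\to\infty,\quad \gamma_j<\infty,
$$
where $\{\phi_{j,k}\}$ is an orthonormal basis. We put $T(t)=e^{-t\Aa}$ and $\Z^\beta=D(\Aa^\beta)$ for a fixed $\beta\in[0,1]$. The datum $\Phi$ and the histories $z_t=z(t+\cdot)$ belong to the space $\mathcal{PW}$ of bounded piecewise continuous functions $[-r,0]\to\Z^\beta$, with the supremum norm. The maps $\Fa,\Ma,\Ia_k$ take values in $\Z$. Norms of vectors are those of $\Z$ or $\U$.

A mild solution satisfies
\begin{equation}\label{eq:mild}
z(t)=T(t)\Phi(0)+\int_0^tT(t-s)\big(\Ba u(s)+f(s)\big)ds+\sum_{t_k<t}T(t-t_k)\Ia_k(t_k,z(t_k),u(t_k)),
\end{equation}
with the integrable forcing term
\begin{equation}\label{eq:f}
f(t)=\Fa(t,z_t,u(t))+\int_0^t\Ma(t,s,z_s)\,ds .
\end{equation}
We keep the two basic hypotheses of \cite{GL}, in the following form.
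\begin{enumerate}
\item[(H0)] For every $\Phi$ and $u$ there is a mild solution on $[-r,\tau]$, and it is unique on each interval $[-r,t]$, $t\le\tau$.
\item[(H1)] For every $j$, the vectors $\Ba^*\phi_{j,1},\dots,\Ba^*\phi_{j,\gamma_j}$ are linearly independent.
\end{enumerate}
Hypothesis (H1) is the classical criterion for the approximate controllability of the linear part. Our growth assumptions are
\begin{equation}\label{eq:growth}
\begin{aligned}
\norm{\Fa(t,\Phi,u)}&\le\rho(\norm{\Phi(-r)})+c\,p(\norm{\Phi(0)})+\nu(\norm u),\\
\norm{\Ma(t,s,\Phi)}&\le\rho(\norm{\Phi(-r)})+c\,q(\norm{\Phi(0)}),
\end{aligned}
\end{equation}
where $c>0$, the functions $\rho,p,q,\nu:[0,\infty)\to[0,\infty)$ are continuous and nondecreasing, and $\nu(0)=0$. The growth of $\rho$ and of the impulses is not restricted.

We call \eqref{eq:class} \textbf{approximately controllable} on $[0,\tau]$ if, for all $\Phi\in\mathcal{PW}$, $z_1\in\Z$ and $\epsilon>0$, some control gives $\norm{z(\tau)-z_1}<\epsilon$.

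The main theorem of \cite{GL} is the case $p=q=\nu=0$. Its proof follows the method of Bashirov and his coauthors \cite{BG}, in which the steering is done on a short final interval. The abstract results for unbounded perturbations that we know of need additional hypotheses, such as a range condition on $\Ba$ \cite{Na,Se} or the controllability of linearized systems \cite{Ma}. Short final intervals have been used with unbounded terms by Khapalov \cite{Kh}, who allows certain powers of the logarithm in a one-dimensional reaction-diffusion equation, and by Henr\'{\i}quez and Pinaud \cite{HP} in finite dimension. For the heat equation with a \emph{pointwise} nonlinearity and no memory, linear and slightly superlinear growth is allowed \cite{FPZ,FZ2}. Those proofs rely on unique continuation for local potentials. Linear nonlocal and memory terms of special structure are treated in \cite{FLZ,HaP}, and \cite{CCEM} is a recent survey.

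Our first result needs nothing from the linear part beyond (H1). Define
$$
H(\delta)=\int_1^\infty\frac{d\xi}{\xi\,\big(\delta^{-1}+p(\xi)+\delta q(\xi)\big)}\in(0,\infty],\qquad\delta>0 .
$$

\begin{teo}\label{teo:main}
Consider the condition
\begin{equation}\label{eq:C1}
\limsup_{\delta\to0^+}H(\delta)=\infty .
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{eq:C1} holds and $\nu(\xi)=o(\xi)$ as $\xi\to\infty$, then every system \eqref{eq:class} satisfying {\rm(H0)}, {\rm(H1)} and \eqref{eq:growth} is approximately controllable on $[0,\tau]$.
\item If \eqref{eq:C1} fails, there is a system satisfying {\rm(H0)}, {\rm(H1)} and \eqref{eq:growth} which is not approximately controllable for any $\tau>0$. It has no impulses, $\beta=0$ and $\rho=\nu=0$, and its maps $\Fa,\Ma$ are smooth and globally Lipschitz.
\end{enumerate}
\end{teo}

For bounded $q$, condition \eqref{eq:C1} is the Osgood-type condition $\int_1^\infty\frac{d\xi}{\xi(1+p(\xi))}=\infty$. For bounded $p$, it says that $\liminf_{\xi\to\infty}q(\xi)/\log^2\xi=0$. It holds if $p$ and $q$ are both $O(\log\xi\,\log\log\xi)$, and also if $p=O(\log\xi)$ and $q=o(\log^2\xi)$. The assumption on $\nu$ cannot be weakened to $O(\xi)$, as $\Fa=-\Ba u$ shows.

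Much faster growth is possible when the linear part is null controllable. Put $G_\delta u=\int_0^\delta T(\delta-s)\Ba u(s)\,ds$, and consider two more hypotheses.
\begin{enumerate}
\item[(H2)] There is $C>0$ such that, for all $\delta\in(0,1]$ and $v\in\Z$, some control satisfies $G_\delta u=T(\delta)v$ and $\norm u_{L^2(0,\delta;\U)}\le e^{C/\delta}\norm v$.
\item[(H3)] We have $\beta<1$. The maps $\Fa$ and $\Ma$ are continuous in the history and control variables, and measurable in time along piecewise continuous trajectories and controls.
\end{enumerate}
Hypothesis (H2) holds for the Dirichlet Laplacian on a smooth bounded connected domain, with $\Ba=1_\omega$ and $\omega$ any nonempty open subset \cite{FI,FZ1}.

Let $\psi:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and not identically zero, with $\psi(\ell)\le\ell/2$. We measure the distance from linear growth by
$$
p_\psi(\xi)=\xi\,e^{-\psi(\log^+\xi)} .
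$$
This function is increasing and Lipschitz, and $\sqrt\xi\le p_\psi(\xi)\le\xi$ for $\xi\ge1$.

\begin{teo}\label{teo:second}
Let $p=p_\psi$, and consider the condition
\begin{equation}\label{eq:C2}
\liminf_{\ell\to\infty}\left(\frac{\ell}{\psi(\ell)^2}+\frac{\ell\,q(e^\ell)}{\psi(\ell)^4}\right)=0 .
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{eq:C2} holds, then every system \eqref{eq:class} satisfying {\rm(H0)}, {\rm(H2)}, {\rm(H3)} and \eqref{eq:growth} with $\nu=cp$ is approximately controllable on $[0,\tau]$. In addition, any finite number of the coefficients $\inner{z_1,\phi_{j,k}}$ can be attained exactly.
\item Suppose that \eqref{eq:C2} fails. Let $\Aa=-\Delta$ with Dirichlet conditions on the unit disc $\Omega$, and let $\Ba=1_\omega$ with $\omega$ nonempty and open, $\overline\omega\subset\Omega$. There are $\Fa,\Ma$ satisfying {\rm(H0)}, {\rm(H3)} and \eqref{eq:growth}, with $\beta=0$, $\rho=\nu=0$ and no impulses, for which approximate controllability fails for all sufficiently small $\tau$.
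\end{enumerate}
\end{teo}

For instance, one may take $p(\xi)=O(\xi^\theta)$, with any $\theta<1$, and $q(\xi)=o(\log^3\xi)$. Closer to linear growth the two terms compete. If $p(\xi)=\xi\exp(-\frac12\log^a\xi)$ and $q(\xi)=\log^k\xi$ for large $\xi$, with $0<a\le1$ and $k\ge0$, then \eqref{eq:C2} holds exactly when
$$
a>\tfrac12\qquad\text{and}\qquad k<4a-1 .
$$

\section{Controls for the Linear System}\label{sec:linear}

In this section we steer the system $y'=-\Aa y+\Ba u$, $y(0)=0$. For Theorem \ref{teo:main} the relevant cost is $\int h(\norm{y(t)})\,dt$, for a slowly growing function $h$. To make it small we use the cosine family $\Co(s)=\cos(s\Aa^{1/2})$, as in Miller's transmutation method \cite{Mi}. We also use a succession of time scales, an idea familiar from the Agrachev--Sarychev method (see \cite{Ne}).

\begin{lemma}\label{lem:dense}
Under {\rm(H1)}, the vectors $\Co(s)\Ba u$, with $s\ge0$ and $u\in\U$, span a dense subspace of $\Z$.
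\end{lemma}

\begin{proof}
If $z$ is orthogonal to them, then $\Ba^*\Co(s)z=0$ for all $s\ge0$. The eigenfunction expansion of $\Co(s)z$ converges uniformly in $s$. Multiply by $\cos(s\sqrt{\lambda_j})$, average over $[0,S]$ and let $S\to\infty$. This gives $\sum_k\inner{z,\phi_{j,k}}\Ba^*\phi_{j,k}=0$ for every $j$, so $z=0$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\kappa=32e^3$, let $N\ge1$ be an integer, and let $b>0$. In each of the following cases there are real numbers $c_0,\dots,c_{N-1}$ with $\sum|c_k|\le\kappa^N$ for which the stated estimate holds for all $\xi\ge0$.
\begin{enumerate}[(a)]
\item If $x\ge3b$ and $0\le s\le x$, then for suitable $s_k\in[0,x-b]$,
$$\Big|\cos s\xi-\sum c_k\cos s_k\xi\Big|\le(\kappa b\xi/N)^N .$$
\item If $0\le s\le3b$, then for suitable $\theta_k\in[0,b^2/N]$,
$$\Big|\cos s\xi-\sum c_ke^{-\theta_k\xi^2}\Big|\le(\kappa b\xi/N)^N .$$
\end{enumerate}
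\end{lemma}

\begin{proof}
Let $g$ be holomorphic in the unit disc, with real Taylor coefficients, and suppose that $|g(w)|\le e^{3N}$ for $|w|\le1/2$. Write its Taylor polynomial of degree $N-1$ at $0$ as $\sum c_k(1-w)^k$. Cauchy's estimates give
$$
\sum|c_k|\le(4e^3)^N,\qquad
\Big|g(w)-\sum c_k(1-w)^k\Big|\le(4e^3|w|)^N\quad\text{for }|w|\le\tfrac14 .
$$
Put $\eta=b\xi/N$, and suppose first that $\eta\le1/4$.

For (a), take $g(w)=(1-w)^{-N}$ and $w=1-e^{-i\eta}$. Then $|w|\le\eta$ and $g(w)=e^{ib\xi}$. Multiplying by $e^{i(s-b)\xi}$ and taking real parts gives the estimate, with $s_k=|s-b-kb/N|\le\max\{x-b,2b\}=x-b$.

For (b), take $g(w)=\cos\big(\frac{sN}b\sqrt{-\log(1-w)}\big)$, which is holomorphic because the cosine is even. For $w=1-e^{-\eta^2}$ we have $|w|\le\eta$ and $g(w)=\cos s\xi$. This gives the estimate, with $\theta_k=kb^2/N^2$.

If $\eta>1/4$, both errors are at most $1+(4e^3)^N\le(\kappa\eta)^N$.
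\end{proof}

Put $\Lambda=4\kappa^4$. Since $\xi^Ne^{-t\xi^2}\le(N/t)^{N/2}$, the semigroup makes these errors small:
\begin{equation}\label{eq:smooth}
(\kappa b\xi/N)^Ne^{-t\xi^2}\le(2\kappa)^{-N}\qquad\text{for }\xi\ge0\text{ and }t=\Lambda b^2/N .
\end{equation}

\begin{teo}\label{teo:linear}
Assume {\rm(H1)} and $\nu(\xi)=o(\xi)$. Given $w\in\Z$ and $\epsilon\in(0,1)$, there are $C_*>0$ and $\xi_*\ge1$ with the following property. Let $h:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and let
$$
0<L<\int_{\xi_*}^\infty\frac{d\xi}{\xi h(\xi)} .
$$
Then there are $\sigma>0$ and a step function $u:[0,\sigma]\to\U$ whose trajectory satisfies
$$
\norm{y(\sigma)-w}\le\epsilon+\norm{T(\sigma)w-w},\qquad
\int_0^\sigma h(\norm y)\,dt\le\frac{C_*}L,\qquad
\int_0^\sigma\nu(\norm u)\,dt\le\epsilon .
$$
\end{teo}

\begin{proof}
Say that a vector has \emph{radius} $x$ and \emph{mass} $\mu$ if it is a finite sum $\sum_i\Co(s_i)\Ba u_i$ with $0\le s_i\le x$ and $\norm\Ba\sum_i\norm{u_i}\le\mu$. Its norm is then at most $\mu$. By Lemma \ref{lem:dense} there is such a vector $w_0$, of some radius $d>0$, with $\norm{w-w_0}<\epsilon/2$.

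Let $N_j=2^jN_0$, where the integer $N_0$ is so large that $w_0$ has mass $\kappa^{N_1}$ and $\sum_{j\ge1}2^{-N_j}<\epsilon/4$. Set
$$
\xi_j=2\kappa^{2N_j},\qquad\xi_*=\xi_1,\qquad C_*=4\Lambda d^2\log\kappa .
$$

\emph{Step 1: the scales.} Given $h$ and $L$, put $h_j=h(\xi_j)$, $\alpha=2d\log\kappa/L$ and $b_j=\alpha N_j/h_j$. By monotonicity,
$$
L<\sum_{j\ge1}\frac{\log(\xi_{j+1}/\xi_j)}{h_j}=2\log\kappa\sum_{j\ge1}\frac{N_j}{h_j},
$$
so $\sum_{j\ge1} b_j>d$. Let $x_0=d$ and $x_j=x_{j-1}-b_j$. There is a first $n\ge1$ with $x_{n-1}\le3b_n$, and for this $n$ we have $x_{n-1}>0$. Decrease $b_n$ to $x_{n-1}/3$. Now $\sum_{j\le n}b_j\le d$ and $0<b_j\le\alpha N_j/h_j$ for $j\le n$. Hence the times $\sigma_j=\Lambda b_j^2/N_j$ satisfy
\begin{equation}\label{eq:cost}
2\sum_{j=1}^n\sigma_jh_j\le2\Lambda\alpha d=C_*/L .
\end{equation}

\emph{Step 2: reduction of the radius.} Let $1\le j<n$, and suppose that $w_{j-1}$ has radius $x_{j-1}$ and mass $\kappa^{N_j}$. Apply Lemma \ref{lem:scalar}(a), with $N=N_j$ and $b=b_j$, to each of its terms. We obtain a vector $w_j$ of radius $x_j$ and mass $\kappa^{2N_j}=\kappa^{N_{j+1}}$. By \eqref{eq:smooth} and the spectral theorem,
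\begin{equation}\label{eq:step}
\norm{T(\sigma_j)(w_j-w_{j-1})}\le\kappa^{N_j}(2\kappa)^{-N_j}=2^{-N_j}.
\end{equation}
For $j=n$ we use Lemma \ref{lem:scalar}(b) instead. It gives \eqref{eq:step} with a finite sum
$$
w_n=\sum_iT(\theta_i)\Ba v_i,\qquad0\le\theta_i\le\sigma_n,\qquad\norm\Ba\sum_i\norm{v_i}\le\kappa^{2N_n}.
$$

\emph{Step 3: the control.} Let $\sigma=2\sigma_n+\sigma_{n-1}+\dots+\sigma_1$. For $0<\eta<\sigma_n$, define
$$
u=\eta^{-1}\sum_i1_{[\sigma_n-\theta_i,\ \sigma_n-\theta_i+\eta]}\,v_i .
$$
On $[0,2\sigma_n]$ we have $\norm y\le\xi_n$. As $\eta\to0$, $y(2\sigma_n)\to T(\sigma_n)w_n$. Also $\int\nu(\norm u)\,dt\to0$, because $u$ is $O(1/\eta)$ and its support has measure $O(\eta)$. Fix $\eta$ so that this integral and $\norm{y(2\sigma_n)-T(\sigma_n)w_n}$ are both less than $\epsilon/4$.

After time $2\sigma_n$ the evolution is free. Divide the remaining time into consecutive intervals of lengths $\sigma_{n-1},\dots,\sigma_1$. By \eqref{eq:step}, the state at the start of the interval of length $\sigma_j$ is within $\epsilon/2$ of $T(\sigma_n+\dots+\sigma_{j+1})w_j$. Thus $\norm y\le\kappa^{2N_j}+1\le\xi_j$ on that interval, and \eqref{eq:cost} bounds $\int_0^\sigma h(\norm y)\,dt$.

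In the same way, $y(\sigma)$ is within $\epsilon/2$ of $T(\sigma-\sigma_n)w_0$, and so within $\epsilon$ of $T(\sigma-\sigma_n)w$. Since $\norm{T(t)w-w}$ is nondecreasing in $t$, the proof is complete.
\end{proof}

For Theorem \ref{teo:second} we need exact controls for the low modes. Let $P_\lambda$ be the orthogonal projection onto the span of the $\phi_{j,k}$ with $\lambda_j\le\lambda$. On $P_\lambda\Z$ the operator $T(t)$ is defined for every real $t$.

\begin{lemma}\label{lem:low}
Under {\rm(H2)} there is $C_2$ with the following property. For $\lambda\ge1$ and $\delta=\lambda^{-1/2}$, there is a linear map $\Gamma:P_\lambda\Z\to C([0,\delta];\U)$ with $G_\delta\Gamma v=v$ and $\norm\Gamma\le e^{C_2\sqrt\lambda}$.
\end{lemma}

\begin{proof}
Let $S=\frac2\delta\int_0^{\delta/2}T(\theta)\,d\theta$. On $P_\lambda\Z$, the inverse of $T(\delta/2)S$ has norm at most $e^{\lambda\delta}$. Let $u_0$ be the control of least norm with $G_{\delta/2}u_0=S^{-1}v$. It is linear in $v$, and (H2) gives $\norm{u_0}_{L^2}\le e^{2C/\delta+\lambda\delta}\norm v$. Extend $u_0$ by zero and set
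$$
(\Gamma v)(t)=\frac2\delta\int_0^{\delta/2}u_0(t-\theta)\,d\theta .
$$
This function is continuous and bounded by $(2/\delta)^{1/2}\norm{u_0}_{L^2}$. Averaging the identity $G_\delta[u_0(\cdot-\theta)]=T(\delta/2-\theta)S^{-1}v$ over $\theta$ gives $G_\delta\Gamma v=v$.
\end{proof}

\section{Controllability of the Semilinear System}\label{sec:semilinear}

We now prove the positive parts of both theorems. As in \cite{BG,GL}, the control acts only after the last impulse, and for a time shorter than the delay.

Fix $\Phi$. Let $\bar z$ be the solution for $u=0$, and let $R\ge1+\sup_{[-r,\tau]}\norm{\bar z}$. Let
\begin{equation}\label{eq:short}
0<\sigma<\min\{r,\tau-t_m\},\qquad t_*=\tau-\sigma,
\end{equation}
where $t_m=0$ if there are no impulses. If $z=\bar z$ on $[-r,t_*]$, then $\norm{z(s-r)}\le R$ for all $s\in[0,\tau]$. So for $t_*\le t\le\tau$ the function \eqref{eq:f} satisfies
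\begin{equation}\label{eq:fbound}
\norm{f(t)}\le C_0+c\,p(\norm{z(t)})+\nu(\norm{u(t)})+c\int_{t_*}^tq(\norm{z(s)})\,ds,
\end{equation}
where $C_0=(1+\tau)\rho(R)+c\tau q(R)$ does not depend on $\sigma$.

\begin{proof}[\bf Proof of Theorem \ref{teo:main}(a)]
Let $z_1\in\Z$ and $0<\epsilon<1/2$. Put $w=z_1-\bar z(\tau)$, and take $C_*,\xi_*$ from Theorem \ref{teo:linear}. Choose $\eta\in(0,1)$ so small that $(C_0+c)\eta<\epsilon$, and that every $\sigma\in(0,\eta]$ satisfies \eqref{eq:short} and
\begin{equation}\label{eq:cont}
\norm{T(\sigma)\bar z(\tau-\sigma)-\bar z(\tau)}+\norm{T(\sigma)w-w}<\epsilon .
\end{equation}

For $h(\xi)=\delta^{-1}+p(R+\xi)+\delta q(R+\xi)$ we have
$$
\int_{\xi_*}^\infty\frac{d\xi}{\xi h(\xi)}\ge H(\delta)-\delta\log(\xi_*+R).
$$
By \eqref{eq:C1}, this exceeds $L=C_*/\eta$ for some $\delta\le1$. Theorem \ref{teo:linear} then provides $\sigma$, $u$ and $y$ with $\int_0^\sigma h(\norm y)\,dt\le\eta$. In particular $\sigma\le\eta\delta$.

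Apply to \eqref{eq:class} the control that vanishes before $t_*$ and equals $u(t-t_*)$ afterwards. By (H0), $z=\bar z$ up to time $t_*$. For $t\ge t_*$,
$$
z(t)=T(t-t_*)\bar z(t_*)+y(t-t_*)+v(t),\qquad v(t)=\int_{t_*}^tT(t-s)f(s)\,ds .
$$
As long as $\norm v\le1$, we have $\norm{z(t)}\le R+\norm{y(t-t_*)}$. Then \eqref{eq:fbound} and $\sigma\le\delta$ give
$$
\norm{v(t)}\le C_0\sigma+c\int_0^\sigma\big[p(R+\norm y)+\sigma q(R+\norm y)\big]ds+\epsilon
\le(C_0+c)\eta+\epsilon<2\epsilon<1 .
$$
By continuity this bound holds up to time $\tau$. Together with \eqref{eq:cont} and the estimate for $y(\sigma)-w$, it yields $\norm{z(\tau)-z_1}<4\epsilon$.
\end{proof}

In the next proof the forcing term is large, and it becomes small only after division by an exponential weight. The low modes are solved backward from the target and the high modes forward. This is the Lyapunov--Perron splitting, and a related use for density of trajectories goes back to Bardos and Tartar \cite{BT}.

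\begin{proof}[\bf Proof of Theorem \ref{teo:second}(a)]
Replacing $z_1$ by $P_{\lambda_0}z_1$, with $\lambda_0$ large and fixed, we may assume that $z_1\in P_{\lambda_0}\Z$. Take $R=1+\sup\norm{\bar z}+e^{\lambda_0\tau}\norm{z_1}$.

\emph{Step 1: the parameters.} In the notation of Lemma \ref{lem:low}, there is $C_3\ge1$ such that
$$
K:=e^{\lambda\delta}\big(1+(1+\norm\Ba)\norm\Gamma\big)\le e^{C_3\sqrt\lambda}\qquad\text{for all }\lambda\ge1 .
$$
Let $\ell\to\infty$ along a sequence realizing \eqref{eq:C2}, and set
$$
\sqrt\lambda=\frac{\psi(\ell)}{2C_3},\qquad\delta=\lambda^{-1/2},\qquad\sigma=\frac\ell{2\lambda},\qquad P=P_\lambda .
$$
Then $\sigma\ge2\delta$, $\lambda\to\infty$, $\sigma\to0$ and $\sigma q(e^\ell)/\lambda\to0$. We take $\ell$ so large that $\lambda\ge\max\{1,\lambda_0\}$ and \eqref{eq:short} holds. We also translate time so that $[t_*,\tau]$ becomes $[0,\sigma]$, and write $z^0$ for the value of $\bar z$ at the left endpoint.

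Put $W(t)=e^{\lambda(\sigma-t)}$ and $S_0=RKW(\delta)$. Since $K\le e^{\psi(\ell)/2}\le e^{\ell/4}$, for large $\ell$ we have
$$
e^{\ell/2}\le RW(0)\le S_0\le e^\ell .
$$
Concavity gives $\psi(\ell/2)\ge\psi(\ell)/2$, and therefore
\begin{equation}\label{eq:gain}
p(S_0)\le S_0e^{-\psi(\ell)/2}\le RW(\delta).
\end{equation}
Define $Q(t)=C_0+2cRW(t)+c\sigma q(e^\ell)$. Then
$$
\eta:=\int_0^\sigma\frac{Q(t)}{W(t)}\,dt\le\frac{C_0}\lambda+2cR\sigma+\frac{c\sigma q(e^\ell)}\lambda\longrightarrow0,
$$
so we may assume that $\eta\le1$.

\emph{Step 2: the linear problem.} Fix a finite $k>1/(1-\beta)$. Let $\mathcal K$ be the closed convex set of all $f\in L^k(0,\sigma;\Z)$ with $\norm{f(t)}\le Q(t)$ almost everywhere. For $f\in\mathcal K$, put
$$
v_f=T(\delta-\sigma)z_1-T(\delta)Pz^0-\int_0^\sigma T(\delta-s)Pf(s)\,ds\in P\Z .
$$
Let $u_f=\Gamma v_f$ on $[0,\delta]$ and $u_f=0$ afterwards. Let $z_f$ solve $z'=-\Aa z+\Ba u_f+f$ with $z(0)=z^0$.

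Since $\norm{T(\delta-s)P}\le W(0)/W(s)$, we have $\norm{v_f}\le R-1+\eta W(0)\le RW(0)$. Also $\int_0^\sigma\norm f\,dt\le\eta W(0)$. It follows that
\begin{equation}\label{eq:first}
\norm{z_f(t)}+\norm{u_f(t)}\le S_0\qquad\text{for }0\le t\le\delta .
\end{equation}
For $t\ge\delta$, the identity $G_\delta u_f=v_f$ gives
\begin{align*}
z_f(t)={}&T(t-\sigma)z_1+T(t)(I-P)z^0\\
&+\int_0^tT(t-s)(I-P)f(s)\,ds-\int_t^\sigma T(t-s)Pf(s)\,ds .
\end{align*}
In both integrals the operator has norm at most $W(t)/W(s)$. Hence
\begin{gather}
\norm{z_f(t)}\le RW(t)\qquad\text{for }\delta\le t\le\sigma,\label{eq:second}\\
Pz_f(\sigma)=z_1,\qquad\norm{z_f(\sigma)-z_1}\le Re^{-\ell/2}+\eta .\label{eq:end}
\end{gather}

\emph{Step 3: the fixed point.} Let $\mathcal Nf$ be the forcing term \eqref{eq:f} evaluated along $(z_f,u_f)$, with $\bar z$ as the earlier history. By \eqref{eq:gain}, \eqref{eq:first} and \eqref{eq:second}, both $p(\norm{z_f(t)})$ and $p(\norm{u_f(t)})$ are at most $RW(t)$, and $\norm{z_f}\le e^\ell$. Thus \eqref{eq:fbound} gives $\mathcal N(\mathcal K)\subset\mathcal K$.

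The affine map $f\mapsto(z_f,u_f)$ is continuous and compact from $L^k$ into $C([0,\sigma];\Z^\beta)\times C([0,\delta];\U)$. Indeed, $v_f$ lies in a finite-dimensional space. Convolution with $T(\cdot)P_\mu$ is compact by the Arzel\`a--Ascoli theorem. Finally, $\norm{\Aa^\beta T(t)(I-P_\mu)}\le Ct^{-\beta}e^{-\mu t/2}$, which tends to zero in $L^{k/(k-1)}(0,\sigma)$ as $\mu\to\infty$.

By (H3) and dominated convergence, $\mathcal N$ is continuous and has relatively compact range. Schauder's theorem gives $f=\mathcal Nf$. The corresponding $z_f$ continues $\bar z$ as a mild solution of \eqref{eq:class}, and \eqref{eq:end} proves both assertions when $\ell$ is large.
\end{proof}

\section{Loss of Controllability}\label{sec:loss}

In both examples $\Phi=0$, and the perturbation pushes the state in fixed directions which the control can hardly reach. Any control strong enough to act in those directions produces a still stronger push.

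To regularize the growth functions, fix a smooth probability density $\chi_0$ supported in $[1/2,1]$. For a continuous nondecreasing $g\ge0$, put
$$
\tilde g(\xi)=\int\chi_0(s)\min\{g(s\xi),(s\xi-1)_+\}\,ds .
$$
This function is smooth, nondecreasing and globally Lipschitz. It vanishes on $[0,1]$, and
\begin{equation}\label{eq:reg}
\min\{g(\xi/2),(\xi/2-1)_+\}\le\tilde g(\xi)\le g(\xi).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{teo:main}(b)]
For $\xi\ge4$ and $\delta\le1$, \eqref{eq:reg} and the inequality $\delta^{-1}+\delta\xi/4\ge\sqrt\xi$ give
$$
\delta^{-1}+\tilde p(\xi)+\delta\tilde q(\xi)\ge\min\big\{\delta^{-1}+p(\xi/2)+\delta q(\xi/2),\ \sqrt\xi\big\}.
$$
So \eqref{eq:C1} also fails for $\tilde p,\tilde q$, which we rename $p,q$. Fix $\tau>0$. Since $H(\delta')\le\max\{\delta/\delta',\delta'/\delta\}H(\delta)$, there is $H_0$ such that $H\le H_0$ on $(0,\tau]$.

In $\Z=\U=L^2(\R)$, consider
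$$
\partial_tz=\partial_x^2z-V(x)z+1_{(-\infty,0)}u+a(t)g(x),\qquad
a(t)=p(\norm{z(t)})+\int_0^tq(\norm{z(s)})\,ds,
$$
where $V(x)=\log\log(3+x^2)$ and $g(x)=(\pi(1+x^2))^{-1/2}$. Note that $\norm g=1$. The operator $\Aa=-\partial_x^2+V$ is positive and has compact resolvent. No eigenfunction vanishes on a half-line, so (H1) holds. The nonlinear terms are smooth and globally Lipschitz, so (H0) holds.

Take any control. Write $z=y+v$, where $y(t)=\int_0^tT(t-s)\Ba u(s)\,ds$ and $v(t)=\int_0^ta(s)T(t-s)g\,ds$. Then $\norm{v(t)}\le J$, where
$$
J=\int_0^\tau a(t)\,dt=\int_0^\tau\big[p(\norm{z(t)})+(\tau-t)q(\norm{z(t)})\big]dt .
$$
Put $E(t,X)=\int_X^\infty y(t,x)^2dx$. We shall show that $y(\tau)$ is small beyond a distance of order $\sqrt{1+J}$.

\emph{Step 1: a local estimate.} For $X\ge0$, $D>0$ and $0\le s<t\le\tau$,
\begin{equation}\label{eq:local}
E(t,X+4D)\le E(s,X)+D^{-2}\int_s^te^{-D^2/(t-\theta)}E(\theta,X)\,d\theta .
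\end{equation}
This is the weighted estimate used for uniqueness classes of the heat equation (see \cite{Gr}), and we recall its proof. Let $\chi$ be $0$ for $x\le X$, $1$ for $x\ge X+2D$, and linear in between. Let $\zeta=\chi e^{-\varphi}$, where $\varphi=(X+4D-x)_+^2/(8(t-\theta))$. We have $\varphi_\theta=2\varphi_x^2$ and $V\ge0$, and $\zeta$ vanishes on the control region. Therefore
$$
\frac d{d\theta}\int\zeta^2y^2\le2\int(\zeta_x^2+\zeta\zeta_\theta)y^2\le4\int\chi_x^2e^{-2\varphi}y^2\le D^{-2}e^{-D^2/(t-\theta)}E(\theta,X).
$$
Integration over $(s,t)$ gives \eqref{eq:local}.

\emph{Step 2: the time spent at each level.} Fix $\delta\in(0,\tau)$ and put $h=p+\delta q$. By monotonicity, $\ell/(\delta^{-1}+h(e^\ell))\le H_0$ for all $\ell>0$. Hence $h(e^\ell)\ge\delta^{-1}$ for $\ell\ge2H_0/\delta$, and
$$
\int_{2H_0/\delta}^\infty\frac{d\ell}{h(e^\ell)}\le2H_0 .
$$
Let $\ell_0=16H_0/\delta+4\log(2+J)$ and $\ell_i=2^i\ell_0$. Let $\mu_i$ be the measure of the set of $t\in[0,\tau-\delta]$ with $\norm{y(t)}^2>e^{\ell_i}$. This set is empty for large $i$, and on it $\norm z\ge e^{\ell_i/2}-J\ge e^{\ell_i/4}$. Consequently,
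$$
\sum_{i\ge0}(\mu_i-\mu_{i+1})h(e^{\ell_i/4})\le J,\qquad
\sum_{i\ge0}\frac{\ell_i}{h(e^{\ell_i/4})}\le8\int_{\ell_0/8}^\infty\frac{d\ell}{h(e^\ell)}\le16H_0 .
$$
Put $D_i=\sqrt{\ell_i\mu_i}$. Using $\sqrt{\mu_i}\le\sum_{k\ge i}\sqrt{\mu_k-\mu_{k+1}}$ and then the Cauchy--Schwarz inequality, we find
$$
\sum_{i\ge0}D_i\le4\sum_{k\ge0}\sqrt{\ell_k(\mu_k-\mu_{k+1})}\le16\sqrt{H_0J}.
$$

\emph{Step 3: descent through the levels.} Let $X_i=4\sum_{k\ge i}D_k$. We claim that $E(t,X_i)\le2e^{\ell_i}$ for all $t\le\tau-\delta$. This is clear for large $i$. Assume it for $i+1$, and let $s\le t$ be the last time at which $\norm{y(s)}^2\le e^{\ell_i}$. Such a time exists because $y(0)=0$. If $s=t$, there is nothing to prove. Otherwise $0<t-s\le\mu_i$, and \eqref{eq:local} gives
$$
E(t,X_i)\le e^{\ell_i}+\frac{\mu_i}{D_i^2}\,e^{-D_i^2/\mu_i}\,2e^{2\ell_i}=\Big(1+\frac2{\ell_i}\Big)e^{\ell_i}\le2e^{\ell_i}.
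$$
This proves the claim. With $X_*=64\sqrt{H_0J}$, the case $i=0$ shows that
$$
E(\tau-\delta,X_*)\le2(2+J)^4e^{16H_0/\delta}\qquad\text{for every }\delta\in(0,\tau).
$$
Apply \eqref{eq:local} once more, with $s=0$, $t=\tau$ and $D^2\ge32H_0$:
$$
E(\tau,X_*+4D)\le2\tau D^{-2}(2+J)^4e^{-D^2/(2\tau)} .
$$
Taking for $D$ a large multiple of $\sqrt{1+J}$, we obtain a constant $C_1$, independent of the control, such that
\begin{equation}\label{eq:tail}
E\big(\tau,C_1\sqrt{1+J}\big)\le1/16 .
\end{equation}

\emph{Step 4: an unreachable target.} For $X\ge0$, let $\varphi_X=\sqrt2\sin(\pi(x-X))1_{[X,X+1]}$. This is a unit vector, and $\varphi_X''\ge-\pi^2\varphi_X$ in the sense of distributions. Since $T(t)g\ge0$, for $t\le\tau$ we get
$$
\inner{T(t)g,\varphi_X}\ge e^{-\tau(\pi^2+V(X+1))}\inner{g,\varphi_X}\ge c_1(1+X)^{-3/2},
$$
where $c_1>0$ depends only on $\tau$. By \eqref{eq:tail},
$$
\inner{z(\tau),\varphi_X}\ge c_1J(1+X)^{-3/2}-\tfrac14\qquad\text{whenever }X\ge C_1\sqrt{1+J}.
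$$
For $X=C_1\sqrt{1+J}$, the right side tends to infinity with $J$. So there is $J_0$ such that $\norm{z(\tau)}\le2$ implies $J\le J_0$.

Fix $X=C_1\sqrt{1+J_0}$. Every control gives either $\norm{z(\tau)}>2$ or $\inner{z(\tau),\varphi_X}\ge-1/4$. In both cases $\norm{z(\tau)+\varphi_X}\ge3/4$.
\end{proof}

The second example uses the whispering gallery modes of the disc. Their localization is classical (see \cite{NG}), and we include the short argument.

\begin{lemma}\label{lem:modes}
Let $\Aa=-\Delta$ with Dirichlet conditions on the unit disc, and let $0<a_0<1$. There are $d,C>0$, $n_1\ge2$, an orthonormal sequence $(w_n)_{n\ge n_1}$ in $D(\Aa)$ vanishing on $\{|x|<a_0\}$, and numbers $\mu_n\in[n^2,Cn^2]$, such that $\norm{(\Aa-\mu_n)w_n}\le e^{-dn}$.
\end{lemma}

\begin{proof}
Fix $a_0<a_1<a_2<a_3<a_4<1$. In polar coordinates $(s,\vartheta)$, let $R_n(s)\cos n\vartheta$ be the normalized eigenfunction of this form with the lowest eigenvalue $\mu_n$, with $R_n>0$ on $(0,1)$. The Rayleigh quotient and a test function supported in $(a_4,1)$ give $n^2\le\mu_n\le n^2/a_4^2+O(1)$. Hence there is $\alpha>0$ such that, for large $n$,
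$$
(s\partial_s)^2R_n=(n^2-\mu_ns^2)R_n\ge\alpha^2n^2R_n\qquad\text{on }(0,a_3).
$$
Thus $s^{\alpha n}(sR_n'-\alpha nR_n)$ is nondecreasing there, and it vanishes at $0$. So $s^{-\alpha n}R_n$ is nondecreasing as well.

It follows that the $L^2$ norm of the eigenfunction on $\{|x|<a_2\}$ is at most $(a_2/a_3)^{\alpha n}$. By Caccioppoli's inequality, its gradient is exponentially small in $L^2(\{|x|<a_1\})$. Multiply the eigenfunction by a smooth radial cutoff equal to $0$ for $s\le a_0$ and to $1$ for $s\ge a_1$, and normalize. The resulting functions $w_n$ are orthogonal because their angular frequencies differ.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{teo:second}(b)]
There is $c_0>0$ such that the expression in \eqref{eq:C2} is at least $2c_0$ for all large $\ell$. Apply Lemma \ref{lem:modes} with $\overline\omega\subset\{|x|<a_0\}$, and let $\mathcal D$ be the set of powers of two that are at least $n_1$.

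Let $q_*$ be the regularization \eqref{eq:reg} of $\min\{q(\xi),\sqrt\xi\}$, so that $q_*\le\min\{p,q\}$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[1/2,10]$ and supported in $(1/4,16)$. With a constant $L$ to be fixed below, set
$$
q_n(\xi)=q_*(\xi)\,\chi\big(L\psi(\log^+\xi)/n\big),
$$
$$
\Fa=p(\norm{\Phi(0)})\sum_{n\in\mathcal D}\frac{w_n}n,\qquad
\Ma=\sum_{n\in\mathcal D}q_n(\norm{\Phi(0)})\,w_n .
$$
At most six terms of the last sum are nonzero. Thus $\norm\Fa\le p(\norm{\Phi(0)})$ and $\norm\Ma\le3q_*(\norm{\Phi(0)})$, whatever $L$ is. Both maps are Lipschitz on bounded sets and grow at most linearly. So (H0), (H3) and \eqref{eq:growth} hold.

Let $\tau\le1$, take any control, and put
$$
J=\int_0^\tau p(\norm z)\,dt,\qquad\ell=\tfrac14\log(e^4+J)\ge1 .
$$
Then $\int_0^\tau\norm f\,dt\le4J$ and $\int_0^\tau\norm z^{1/2}dt\le1+J$. Below, $C$ denotes constants independent of the control, of $\tau$ and of $L$.

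\emph{Step 1: the state away from $\omega$.} Let $0\le\zeta\le1$ be smooth, equal to $0$ on $\omega$ and to $1$ for $|x|\ge a_0$. The energy identity and H\"older's inequality give
\begin{align*}
\frac12\frac d{dt}\norm{\zeta^4z}^2&\le C\int\zeta^6z^2+\norm f\,\norm{\zeta^4z}\\
&\le C\norm{\zeta^4z}^{3/2}\norm z^{1/2}+\norm f\,\norm{\zeta^4z}.
\end{align*}
Therefore $Y=\max_t\norm{\zeta^4z(t)}$ satisfies $Y\le C(1+J)^2$. By concavity, $\psi(\log^+Y)\le C\psi(\ell)$.

\emph{Step 2: the high modes have a sign.} Since $\psi(\ell)\ge\psi(1)>0$, we can fix $L$, independently of the control and of $\tau$, so that $n\ge L\psi(\ell)$ implies $n\ge n_1$ and $2ne^{-dn}\le e^{-\psi(\log^+Y)}$. For such $n\in\mathcal D$,
$$
|\inner{z,(\Aa-\mu_n)w_n}|\le e^{-dn}\norm{\zeta^4z}\le\frac{p(\norm{\zeta^4z})}{2n}\le\frac{p(\norm z)}{2n}.
$$
As $\Ba^*w_n=0$, the function $x_n=\inner{z,w_n}$ satisfies $x_n(0)=0$ and
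\begin{equation}\label{eq:mode}
x_n'+\mu_nx_n\ge\frac{p(\norm{z(t)})}{2n}+\int_0^tq_n(\norm{z(s)})\,ds\ge0 .
\end{equation}

\emph{Step 3: a small final state forces a bound on $J$.} Suppose that $\norm{z(\tau)}\le1$ and that $J$ is large. Let $n$ be the power of two in $[L\psi(\ell),2L\psi(\ell))$, so that $n\le L\ell$. Divide $[0,\tau]$ into $\lceil\mu_n\rceil$ equal intervals. By \eqref{eq:mode}, at the right endpoint $t_0$ of one of them,
$$
x_n(t_0)\ge\frac J{2en\lceil\mu_n\rceil}\ge2e^{2\ell}.
$$
Hence $x_n(t)\ge2e^{2\ell-\mu_n(t-t_0)}$ for $t\ge t_0$. Since $x_n(\tau)\le1$, it follows that
\begin{equation}\label{eq:time}
\mu_n(\tau-t_0)\ge2\ell .
\end{equation}
In particular $\ell/\psi(\ell)^2\le CL^2\tau$. From now on let $\tau$ be so small that $CL^2\tau\le c_0$. By the choice of $c_0$, we then have $q(e^\ell)\ge c_0\psi(\ell)^4/\ell$. As $\ell$ is large, \eqref{eq:reg} gives the same lower bound for $q_*(2e^\ell)$.

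On the interval $[t_0,t_0+\ell/\mu_n]$ we have $\norm z\ge2e^\ell$. The set of times at which $\norm z>e^{10\ell}$ has measure at most $Je^{-5\ell}\le e^{-\ell}\le\ell/(2\mu_n)$. At the other times in this interval, $L\psi(\log\norm z)/n\in[1/2,10]$, and so $q_n(\norm z)\ge c_0\psi(\ell)^4/\ell$.

By \eqref{eq:time}, the interval ends no later than $\tau-1/\mu_n$. So the memory term in \eqref{eq:mode} is at least $c_0\psi(\ell)^4/(2\mu_n)$ throughout $[\tau-1/\mu_n,\tau]$. We conclude that
$$
x_n(\tau)\ge\frac{c_0\psi(\ell)^4}{2e\mu_n^2}\ge c_2,
$$
where $c_2>0$ does not depend on the control.

\emph{Step 4: an unreachable target.} Put $\epsilon_0=\min\{1,c_2\}/3$. By Step 3, there is $J_0$ such that $\norm{z(\tau)}\le2\epsilon_0$ implies $J\le J_0$. By \eqref{eq:mode}, there is then a fixed $n_0\in\mathcal D$ such that $\norm{z(\tau)}\le2\epsilon_0$ implies $x_{n_0}(\tau)\ge0$. Therefore $\norm{z(\tau)+\epsilon_0w_{n_0}}\ge\epsilon_0$ for every control.
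\end{proof}

\section{Final Remarks}

These results give the robustness principle of \cite{GL} a quantitative form. As long as the equation is well posed, impulses before the final time and terms with a fixed positive delay may have any size. Terms that involve the present state or the recent past may not, and \eqref{eq:C1} and \eqref{eq:C2} give their admissible sizes.

Both conditions are necessary for a whole class of systems to be controllable, and a particular system may well be controllable without them. Our counterexamples are nonlocal in space, so they do not conflict with the results of \cite{FPZ,FZ2} on pointwise nonlinearities. The second one also depends on the concentration of eigenfunctions away from $\omega$. We do not know the optimal growth on domains without such concentration, for example an interval.

\end{document}
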